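# An exponential lower bound for proximal gradient actuator selection with arbitrary descent step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actuator selection for linear systems can be posed as a convex program with a row-sparsity penalty. The proximal gradient algorithm solves it at a linear rate and with cubic cost per iteration. We show that step-size selection cannot turn this into a polynomial complexity bound. We construct stable plants with $n$ states, $n$ actuators, diagonal cost and noise matrices, and $O(n)$-bit entries on which the algorithm, started from the optimal centralized controller, needs $2^{\Omega(n)}$ iterations to bring the relative error below $20\%$. This holds for every step-size sequence that preserves closed-loop stability and does not increase the objective, even one chosen with knowledge of the solution. The bound tolerates limited nonmonotonicity and row-dependent step-sizes of bounded ratio. It also applies to iterative soft-thresholding for the lasso, started from the least-squares solution. Finally, for every fixed real plant that satisfies the standard assumptions, the condition number over the sublevel set of height $a$ is $\Theta(a^6)$ as $a\to\infty$. The previous bound was $O(a^8)$.

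## I. Introduction

First-order methods are attractive in large-scale control design because their iterations are cheap. Zare, Mohammadi, Dhingra, Georgiou, and Jovanović [1] developed a Proximal Gradient (PG) algorithm for actuator selection whose iterations take $O(n^3)$ operations, compared with $O(n^6)$ for generic semidefinite programming solvers. They proved linear convergence at a rate determined by a condition number, and proposed an adaptive step-size rule to improve on it in practice.

This condition number can be exponential in the length of the input. That alone does not make the algorithm slow. With suitable step-sizes, gradient descent minimizes any strictly convex quadratic in $n$ variables in $n$ descent steps, whatever its conditioning. We ask whether step-size selection can similarly remove the dependence on conditioning in actuator selection, and we show that it cannot.

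Section II reviews earlier work and summarizes the contribution. Section III specifies the problem and the admissible step-sizes. Section IV contains the construction and the results, and Section V lists their limitations. Technical proofs are collected in the Appendix.

## II. Background and contribution

### A. Convex actuator selection

Convex design of row-sparse feedback gains was introduced in [2], and customized algorithms were developed in [1], [3]. The analysis in [1] uses the smoothness parameter $L_a$ and the strong convexity modulus $\mu_a$ of the quadratic cost over its sublevel set of height $a$. For a fixed plant, the estimates in [1], [4] give $L_a=O(a^3)$ and $\mu_a=\Omega(a^{-5})$.

### B. Step-size selection and lower bounds

The classical $\sqrt{L/\mu}$ lower bound [5] requires a dimension at least as large as the iteration count, up to a constant factor. Exact rates for PG with a constant step-size or exact line search appear in [6]. Silver step-sizes improve the dependence on $L/\mu$ [7], [8]. They are optimal among predetermined schedules [9], but the hard function in that result depends on the schedule, and adaptive rules do better [10]. None of these results excludes a rule that needs $\mathrm{poly}(n,\log(L/\mu))$ iterations.

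Exponential examples in the tradition of Klee and Minty [11] are known for regularization paths [12], [13] and for active-set methods on nonconvex problems [14]. Those methods follow a path or the faces of a polytope, whereas one PG step may change every entry and travel any distance.

We borrow the repeated folding $t\mapsto|2t-1|$ from this tradition. Folding also underlies the compact polyhedral descriptions in [15] and Nesterov's nonconvex Chebyshev–Rosenbrock functions [16]. The new ingredient is a set of auxiliary variables that stops long steps from skipping the folds in a convex problem.

### C. Main contribution

We give one explicit plant, for each sufficiently large $n=7d+4$, on which all descent step-size sequences need more than $2^{d-2}$ iterations from the initial condition recommended in [1]. Together with the upper bound in [1], this shows that the best such sequence takes $2^{\Theta(n)}$ iterations on these plants. We also determine the exact orders of $L_a$ and $\mu_a$.

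## III. Problem formulation

Consider the system $\dot x=Ax+Bu+\text{noise}$, where the noise is white with covariance $V\succ0$. The state and control weights are $Q,R\succ0$, and all data are real. As in [1], the pair $(A,B)$ is controllable and the operator $\mathcal A_1(X):=AX+XA^T$ is invertible. Let $\mathcal B(Y):=BY+Y^TB^T$ and
$$X(Y):=\mathcal A_1^{-1}(\mathcal B(Y)-V).$$
If $X(Y)\succ0$, the feedback $u=-Kx$ with $K=YX^{-1}$ is stabilizing and has state covariance $X$.

**Problem 1.** Over all $Y$ with $X=X(Y)\succ0$, minimize
$$F(Y):=f(Y)+\gamma\sum_iw_i\|Y_i\|_2,\qquad f(Y):=\operatorname{trace}\,(QX+RYX^{-1}Y^T),$$
where $Y_i$ is the $i$th row of $Y$ and $\gamma,w_i>0$.

We denote the unique minimizer by $Y^\star$ and the optimal value by $F^\star$. Zero rows of $Y^\star$ correspond to discarded actuators.

We allow PG to use a separate step-size $\alpha_{k,i}>0$ for each row:
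$$Y_i^{k+1}=\mathbf{prox}_{\alpha_{k,i}\gamma w_i\|\cdot\|_2}\big(Y^k_i-\alpha_{k,i}\nabla_if(Y^k)\big).\tag{1}$$
For $\Gamma\ge1$, a run of (1) is called *$\Gamma$-admissible* if $Y^0=\operatorname{argmin}f$ and, for every $k$,
$$X(Y^k)\succ0,\qquad F(Y^k)-F^\star\le\Gamma\,(F(Y^0)-F^\star),\qquad\max_i\alpha_{k,i}\le\Gamma\min_i\alpha_{k,i}.\tag{2}$$
Nothing is assumed about how the step-sizes are found. Every descent rule with scalar step-sizes gives a $1$-admissible run from this initial condition. This includes exact line search and the Barzilai–Borwein rule with backtracking in [1, Algorithm 1].

We use three facts from [1, Lemmas 1 and 2, Theorem 1].

- With $\tilde X=\mathcal A_1^{-1}\mathcal B(\tilde Y)$, the Hessian satisfies
$$\langle\tilde Y,\nabla^2f(Y;\tilde Y)\rangle=2\,\|R^{1/2}(\tilde Y-K\tilde X)X^{-1/2}\|_F^2.\tag{3}$$
- On the compact set $\mathcal D(a):=\{f\le a\}$, a valid smoothness parameter is
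$$L_a=\frac{2\lambda_{\max}(R)}{\nu}\Big(1+\frac{\sqrt a\,\|\mathcal A_1^{-1}\mathcal B\|_2}{\sqrt{\nu\lambda_{\min}(R)}}\Big)^2,\quad\nu=\frac{\lambda^2_{\min}(V)}{4a}\Big(\frac{\|A\|_2}{\sqrt{\lambda_{\min}(Q)}}+\frac{\|B\|_2}{\sqrt{\lambda_{\min}(R)}}\Big)^{-2}.\tag{4}$$
- For $a>F(Y^0)$, PG with step-size $1/L_a$ is a descent method, and each step contracts $\|Y^k-Y^\star\|_F^2$ by the factor $1-\mu_a/L_a$.

## IV. Lower bounds

### A. A vector construction

Fix integers $d$ and $1\le\Gamma\le N:=2^d$, and set
$$n=7d+4,\qquad M=24\Gamma,\qquad\gamma=N^8,\qquad\zeta=N^{-5},\qquad\varepsilon=N^{-18}.$$
Except in Theorem 2 and its proof, asymptotic notation refers to $d\to\infty$ and is uniform in $\Gamma$, the iteration index, and the step-sizes.

Let $e=(j,\iota)$ range over $\{1,\dots,d\}\times\{\pm1\}$. We label the entries of $y\in\mathbb R^n$ as
$$h,\quad t,\ \bar t,\quad z_e,\ \bar z_e,\quad p_0/\gamma,\quad p_j/\gamma,\ q_j/\gamma,\ r_j/\gamma\qquad(1\le j\le d),$$
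with $h$ first. Define the linear forms
$$\tau_0=t,\qquad\tau_j=2h-8^jr_j,\qquad s_j=2\tau_{j-1}-h-8^j(z_{j,+1}-z_{j,-1}).$$
Let $\rho\in\mathbb R^{4d+2}$ collect the residuals
$$t+\bar t-2h,\quad z_e+\bar z_e-2\zeta h,\quad p_0-t-h,\quad p_j-8^{-j}(\tau_j+s_j),\quad q_j-8^{-j}(\tau_j-s_j).$$
Then $(h,\tau,z,\rho)$ is a linear coordinate system on $\mathbb R^n$.

Define $H\in\mathbb R^{(n-1)\times n}$ and the scalars $S$ and $\chi$ by
$$Hy=\big(\rho/\varepsilon,\ z/\zeta,\ \varepsilon(\tau_0-h),\dots,\varepsilon(\tau_d-h)\big),\qquad S=\|Hy\|_2^2,\qquad\chi=1+(1-h)/\varepsilon.$$
The kernel of $H$ is spanned by the vector $y^0$ with $h=\tau_0=\dots=\tau_d=1$, $z=0$, and $\rho=0$.

Write $\omega_i:=\gamma w_i$. We treat two choices of weights together.

- *Unit weights:* $\omega_i=\gamma$ for all $i$.
- *Nonuniform weights:* $\omega_i=1$ for $h,t,\bar t$; $\omega_i=5M/\zeta$ for $z_e,\bar z_e$; and $\omega_i=\gamma$ otherwise.

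The idea is as follows. The penalty pushes $t$ from $1$ to $0$ and enforces $\tau_j\approx|s_j|$, so the signs of $s_1,\dots,s_d$ run through a Gray code as $t$ decreases. It also pushes $z_{j,\iota}$ upward when $s_j$ has sign $\iota$, and back to zero otherwise. In the admissible region, only the smooth term resists the upward push, and PG evaluates that term at the old iterate. A long step that reverses a sign therefore makes some $z_e$ too large.

### B. The plant

Let $\theta=N^{-c_0}$, where $c_0$ is a sufficiently large absolute integer constant. Set
$$R=M\operatorname{diag}(1,\theta I),\qquad\beta=(y^0)^TRy^0,\qquad b=Ry^0/\beta,$$
$$A=-\tfrac12I,\quad B=\begin{bmatrix}b^T/(2\varepsilon)\\ H/\theta\end{bmatrix},\quad V=\operatorname{diag}(1+1/\varepsilon,\ \theta^{-2}I),\quad Q=\operatorname{diag}((1+2\varepsilon)\beta,\ \theta^5I).\tag{5}$$
Since $b^Ty^0=1$, the square matrix $B$ is invertible. All assumptions of Section III hold, and every entry is a rational number with $O(n)$ bits. The vector $y$ will be the first column of $Y$, and the rows of $Y$ inherit its labels.

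### C. Iteration complexity of the proximal gradient algorithm

We first isolate the properties that force slow progress. Let
$$\ell(y):=|p_0|+\sum_{j=1}^d(|p_j|+|q_j|+|r_j|),\qquad\mathcal C:=\{y:\ |h-1|\le\varepsilon,\ S\le1,\ \ell(y)\le M\}.$$
Let $\mathcal V$ consist of the vectors $\partial y/\partial\tau_j$, $0\le j\le d$, and $\partial y/\partial z_e$, computed in the coordinates $(h,\tau,z,\rho)$.

**Assumption 1.** The vectors $y^k$, $0\le k\le N/4$, start at $y^0$ and lie in $\mathcal C$. For any consecutive terms $y,y^+$, there are $\alpha>0$, $\kappa_i\in[1,N]$, $\xi\in[0,4]$, and subgradients $\sigma_i$ of $|\cdot|$ at $y_i^+$ such that, for all $v\in\mathcal V$,
$$\Big|\sum_i\kappa_iv_i(y_i-y_i^+)-\alpha\Big(\xi M\langle v,\nabla S(y)\rangle+\sum_i\omega_iv_i\sigma_i\Big)\Big|\le\varepsilon(1+\alpha).\tag{6}$$

**Proposition 1.** For sufficiently large $d$, Assumption 1 implies $t^k\ge1-2k/N$ for all $k\le N/4$.

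The next result connects Assumption 1 to the plant (5).

**Proposition 2.** For sufficiently large $d$ and either choice of weights, every $\Gamma$-admissible run on (5) has the following properties.

(i) The first columns of $Y^k$, $k\le N/4$, satisfy Assumption 1 after their entries of modulus at most $\sqrt\theta$ are set to zero.

(ii) The row $Y^\star_t$ is zero, and $F(Y^k)-F^\star\ge\|Y_t^k\|_2/3$ for $k\le N/4$.

(iii) $F(Y^0)-F^\star\le3$, $\|Y^0-Y^\star\|_F\le3/2$, and $\|Y^\star\|_F\le5/2$. For $\Gamma=1$ and nonuniform weights, $F(Y^0)=O(d)$.

These propositions give the main result.

**Theorem 1.** Let $d$ be sufficiently large and let $1\le\Gamma\le2^d$ be an integer. Consider Problem 1 for the plant (5), which has $n=7d+4$ states and actuators, with $\gamma=2^{8d}$ and unit weights. For every $\Gamma$-admissible run and every $k\le2^{d-2}$,
$$\|Y^k-Y^\star\|_F\ge\max\Big\{\frac{\|Y^0-Y^\star\|_F}3,\ \frac{\|Y^\star\|_F}5\Big\},\qquad F(Y^k)-F^\star\ge\frac{F(Y^0)-F^\star}{18}.\tag{7}$$
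Moreover, the row of an actuator that $Y^\star$ discards has norm at least $1/2$ in $Y^k$.

For $\Gamma=1$ and nonuniform weights, the same conclusions hold, and also $F(Y^k)\ge(1+c/n)F^\star$ for an absolute constant $c>0$.

*Proof:* Propositions 1 and 2(i) give $\|Y^k_t\|_2\ge1/2$. By Proposition 2(ii), $\|Y^k-Y^\star\|_F\ge1/2$ and $F(Y^k)-F^\star\ge1/6$. Comparison with Proposition 2(iii) completes the proof. ∎

The same construction works when the smooth term is quadratic.

**Corollary 1.** For $d$ and $\Gamma$ as in Theorem 1, consider the lasso problem
$$\operatorname*{minimize}_{y\in\mathbb R^n}\ \ M\big((h-1)^2/\varepsilon^2+\|Hy\|_2^2\big)+\gamma\|y\|_1,$$
whose design matrix is square and invertible. Every run of iterative soft-thresholding that starts from the least-squares solution and obeys the last two conditions in (2) satisfies (7) for $k\le2^{d-2}$.

**Remark 1.** For (5), the norms of the data and the inverse eigenvalues of $Q,R,V$ are $2^{O(n)}$, as is $F(Y^0)$. By (4) and (8) below, $L_a/\mu_a=2^{O(n)}$ for $a=F(Y^0)+1$. Hence the best admissible run needs $2^{\Theta(n)}$ iterations to reach any fixed relative error below $1/5$. A positive power of $L_a/\mu_a$ is therefore unavoidable, even when $n=O(\log(L_a/\mu_a))$.

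**Remark 2.** The data in (5) are exponentially ill-scaled. Some ill-conditioning is necessary in any such example, because of the upper bound in [1]. With unit weights, the objective gap in our example is small relative to $F^\star$, although the relative error in $Y$ is large. The nonuniform weights show that even relative objective accuracy of order $1/n$ can require exponentially many iterations.

### D. Sharp smoothness and strong convexity parameters

We next determine how far the dependence of the constants on $a$ can be improved. Let $L_a^\star$ and $\mu_a^\star$ be the maximum and minimum of (3) over $Y\in\mathcal D(a)$ and $\|\tilde Y\|_F=1$.

**Theorem 2.** For every plant that satisfies the assumptions of Section III and every nonempty $\mathcal D(a)$,
$$\mu_a^\star\ge\frac{2\lambda_{\min}(Q)\lambda_{\min}(R)}a\Big(1+\frac{a\,\|B\|_2}{\lambda_{\min}(V)\sqrt{\lambda_{\min}(Q)\lambda_{\min}(R)}}\Big)^{-2}.\tag{8}$$
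Moreover, $L_a^\star=\Theta(a^3)$ and $\mu_a^\star=\Theta(a^{-3})$ as $a\to\infty$, with constants that depend on the data.

Thus (4) has the right order, and the condition number over $\mathcal D(a)$ is $\Theta(a^6)$.

## V. Concluding remarks

Step-size selection cannot make the descent PG algorithm of [1] polynomial in the size of its input, even if the step-sizes are chosen with knowledge of the solution. The bound does not cover momentum, Newton-type steps, other initial conditions, or runs that violate (2). We have not optimized the power of the condition number in Remark 1. Whether a similar example exists when both the step-sizes and the momentum coefficients are arbitrary is left open.

## Appendix

### A. Proof of Proposition 1

Set $\delta=N^{-13}$ and $\eta=N^{-2}$. On $\mathcal C$ we have $\|\rho\|_2\le\varepsilon$, $\|z\|_2\le\zeta$, and $|\tau_j|=O(N^4)$. Write $\pi_j:=\sigma_{p_j}-\sigma_{q_j}\in[-2,2]$ and $\pi_{d+1}:=0$.

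The directions in $\mathcal V$ act as follows.

- $\partial y/\partial\tau_0$ changes $(t,\bar t,p_0,p_1,q_1)$ by $(1,-1,1,\frac14,-\frac14)$.
- For $j\ge1$, $8^j\,\partial y/\partial\tau_j$ changes $(p_j,q_j,r_j,p_{j+1},q_{j+1})$ by $(1,1,-1,\frac14,-\frac14)$. The last two entries are absent for $j=d$.
- $\partial y/\partial z_e$ changes $(z_e,\bar z_e,p_j,q_j)$ by $(1,-1,-\iota,\iota)$.

For each of these vectors, the entries that carry the factor $1/\gamma$ contribute $O(NM/\gamma^2)=o(\delta)$ to the first sum in (6). The increments of $\bar t$ and $\bar z_e$ are opposite to those of $t$ and $z_e$, up to $O(\varepsilon)$. Also $\bar z_e>0$ on $\mathcal C$. Hence (6) yields
$$c_t(t-t^+)=\alpha\big[\omega_t(\sigma_t-\sigma_{\bar t})+\sigma_{p_0}+\pi_1/4+o(1)\big]+o(\delta),\tag{9}$$
$$0=\alpha\big[\sigma_{p_j}+\sigma_{q_j}-\sigma_{r_j}+\pi_{j+1}/4+o(1)\big]+o(\delta),\tag{10}$$
$$c_e(z_e-z_e^+)=\alpha\big[2\xi Mz_e/\zeta^2+\omega_{z_e}(\sigma_{z_e}-1)-\iota\pi_j+o(1)\big]+o(\delta),\tag{11}$$
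where $c_t,c_e\in[2,2N]$. The term $2\xi Mz_e/\zeta^2$ has modulus at most $8M/\zeta$. It is $o(1)$ when $|z_e|\le N\delta$.

Define
$$T_0(t)=t,\qquad T_j=|2T_{j-1}-1|,\qquad\psi_j=2^{-j}(2T_{j-1}-1),\qquad D_e=(-\iota\psi_j-\eta)_+.$$
The functions $\psi_j$ and $D_e$ are $1$-Lipschitz. On $[0,1+N\delta]$ we have $0\le T_j\le1+o(1)$.

We prove by induction on $k\le N/4$ that, for all $e$,
$$1-\frac{2k}N\le t^k\le1+k\delta,\qquad-k\delta\le z_e^k\le\Big(\zeta-\frac{D_e(t^k)}{8N}\Big)_++3k\delta.\tag{12}$$
This holds at $k=0$. Assume it for $y=y^k$ with $k<N/4$, so that $t\ge1/2$.

*1) Motion of $t$.* If $t^+>0$, then $\sigma_t=\sigma_{p_0}=1$, and the bracket in (9) is positive. Thus $t^+\le t+\delta$ in all cases. It follows that $\bar t^+>0$ and $\sigma_{\bar t}=1$, so the bracket is at most $3/2+o(1)$. If $t^+<0$, the bracket is negative because $\omega_t\ge1$. This would give $t^+\ge t-\delta>0$, a contradiction. Therefore
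$$0\le t^+\le t+\delta,\qquad|t-t^+|\le\alpha+\delta.\tag{13}$$

*2) Signs at the new iterate.* We claim that
$$\alpha\ge\delta\ \text{ and }\ \iota\psi_j(t^+)\ge\eta\quad\Longrightarrow\quad\iota\pi_j\ge1/3.\tag{14}$$
Let $\alpha\ge\delta$. Equation (10) gives $|\sigma_{p_j}+\sigma_{q_j}-\sigma_{r_j}|\le2/3$. We show by induction on $j$ that $|\tau_j^+-T_j(t^+)|\le4\cdot8^j\zeta$, which is trivial for $j=0$.

If this holds for $j-1$, then
$$|s_j^+-2^j\psi_j(t^+)|\le8^j\zeta+\varepsilon+\sqrt2\cdot8^j\zeta\le3\cdot8^j\zeta.\tag{15}$$
In particular, $|s_j^+|\le1+o(1)$. If $r_j^+\le0$, then $\tau_j^+\ge2h^+$, so $p_j^+,q_j^+>0$. This would give $\sigma_{p_j}+\sigma_{q_j}-\sigma_{r_j}\ge1$, which is impossible. Hence $\sigma_{r_j}=1$ and
$$1/3\le\sigma_{p_j}+\sigma_{q_j}\le5/3.$$
So neither of $p_j^+,q_j^+$ is negative, and they are not both positive. Their minimum is zero, which gives $\big|\tau_j^+-|s_j^+|\big|\le8^j\varepsilon$. Together with (15), this completes the induction on $j$.

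If $\iota\psi_j(t^+)\ge\eta$, then (15) gives $\iota s_j^+\ge\eta$, and so $\iota(p_j^+-q_j^+)\ge2\cdot8^{-j}\eta-2\varepsilon>0$. The larger of $p_j^+,q_j^+$ has subgradient $1$, and the other has subgradient at most $2/3$. This proves (14).

*3) Bounds on $z_e^+$.* If $z_e^+<0$, the bracket in (11) is at most $8M/\zeta-10M/\zeta+2+o(1)<0$. Then $z_e^+\ge z_e-\delta$. This proves the lower bound in (12) at $k+1$.

The upper bound is immediate if $z_e^+\le0$ or $D_e(t^+)=0$. Otherwise $\sigma_{z_e}=1$ and $-\iota\psi_j(t^+)>\eta$. Since $z_e\ge-k\delta$, the bracket in (11) is at least $-2-o(1)$. If $\alpha\ge\delta$, it is at least $1/4$ by (14). Whether $\alpha<\delta$ or $\alpha\ge\delta$, we obtain
$$z_e^+\le z_e-\frac\alpha{8N}+2\delta\le\Big(\zeta-\frac{D_e(t)+\alpha}{8N}\Big)_++(3k+2)\delta.$$
By (13), $D_e(t^+)\le D_e(t)+\alpha+\delta$, and the upper bound at $k+1$ follows.

*4) Long steps are impossible.* Suppose $t-t^+>2/N$. Then $\alpha\ge1/N$ by (13). We claim that some $e=(j,\iota)$ satisfies
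$$\iota\psi_j(t)\le-2\eta,\qquad\iota\psi_j(t^+)\ge2\eta.\tag{16}$$
Otherwise, for each $j$, the values $\psi_j(t)$ and $\psi_j(t^+)$ have the same sign or one has modulus below $2\eta$. With $\Delta_j:=2^{-j}|T_j(t)-T_j(t^+)|$, this gives
$$\Delta_{j-1}=|\psi_j(t)-\psi_j(t^+)|\le\big||\psi_j(t)|-|\psi_j(t^+)|\big|+4\eta=\Delta_j+4\eta.$$
Summing over $j$ yields $t-t^+=\Delta_0\le(1+o(1))/N+4d\eta<2/N$, a contradiction.

For the index in (16), $D_e(t)\ge\eta\ge8N\zeta$, so (12) gives $|z_e|\le N\delta$. By (14), the bracket in (11) is at most $-1/4$. Therefore
$$z_e^+\ge z_e+\frac\alpha{8N}-\delta\ge\frac1{8N^2}-2N\delta>\zeta,$$
which contradicts $y^+\in\mathcal C$. Hence $t-t^+\le2/N$, and (12) holds at $k+1$. ∎

### B. Proof of Proposition 2

Partition $Y=[\,y\ \ Z\,]$. We write $O^*(x)$ for a quantity of norm at most $N^cx$, where the absolute constant $c$ does not depend on $c_0$. Finitely many such constants occur, and $c_0$ is chosen after all of them.

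*1) Reduction to the first column.* Let $\Theta=\operatorname{diag}(1,\theta I)$, $\hat Y=Y\Theta=[\,y\ \ \theta Z\,]$, and $\hat X=\Theta X\Theta$. Since $X=V-BY-Y^TB^T$,
$$\hat X=\operatorname{diag}(1+1/\varepsilon,\ I)-\Theta B\hat Y-(\Theta B\hat Y)^T,\qquad\Theta B=\begin{bmatrix}b^T/(2\varepsilon)\\ H\end{bmatrix},$$
$$f=\operatorname{trace}\big(\operatorname{diag}((1+2\varepsilon)\beta,\ \theta^3I)\,\hat X+R\hat Y\hat X^{-1}\hat Y^T\big).$$
Up to $O^*(\theta)$, the vector $b$ is the first unit vector, $\beta=M$, and $R=\operatorname{diag}(M,0)$. Thus, for $\|Y\|_F\le\gamma^2$,
$$\hat X=\begin{bmatrix}\chi&-(Hy)^T\\-Hy&I\end{bmatrix}+O^*(\theta).\tag{17}$$

On the region $\mathcal R:=\{\|Y\|_F\le\gamma^2,\ \chi-S\ge1/\gamma\}$, it follows that $\hat X\succ0$ and $\hat X^{-1}=O^*(1)$. The value of $f$ and its gradient with respect to $\hat Y$ therefore differ by $O^*(\theta)$ from their values at $\theta=0$. Since $\nabla_Z=\theta\nabla_{\theta Z}$, we obtain on $\mathcal R$
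$$f=\varphi(y)+O^*(\theta),\qquad\nabla_yf=\nabla\varphi(y)+O^*(\theta),\qquad\nabla_Zf=O^*(\theta),\tag{18}$$
where
$$\varphi(y):=M\Big((1+2\varepsilon)\chi+\frac{h^2}{\chi-S}\Big).$$
Substituting $h=1+\varepsilon-\varepsilon\chi$ gives $\varphi(y^0)=2M(1+\varepsilon)$ and
$$\varphi(y)-\varphi(y^0)=M\Big(\frac{(1+\varepsilon)^2(\chi-1)^2}\chi+\frac{h^2S}{\chi(\chi-S)}\Big)\ge0.\tag{19}$$

*2) The initial condition.* The matrix $G:=BR^{-1}B^T$ is block diagonal because $HR^{-1}b=Hy^0/\beta=0$. Its blocks are $1/(4\varepsilon^2\beta)$ and $O^*(\theta^{-3})$. The Riccati equation $P+PGP=Q$ thus has the stabilizing solution $P=\operatorname{diag}(2\varepsilon\beta,P_2)$, with $0\prec P_2\preceq\theta^5I$.

The optimal gain is $R^{-1}B^TP=[\,y^0\ \ O^*(\theta^3)\,]$. The closed-loop matrix is block diagonal, with blocks $-(1+1/\varepsilon)/2$ and $-I/2+O^*(\theta^2)$. Its covariance is $\operatorname{diag}(1,O(\theta^{-2}))$, so
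$$Y^0=[\,y^0\ \ O^*(\theta)\,].$$

Put $C:=\omega_h+2\omega_t+4d\zeta\omega_{z_e}\le(3+o(1))\gamma$. The definition of $\rho$ and the triangle inequality give
$$\sum_i\omega_i|y_i|\ge Ch-\gamma\|\rho\|_1+\ell(y),\tag{20}$$
with equality at $y^0$. Moreover, $\ell(y^0)=2+3\sum_{j=1}^d8^{-j}<5/2$. Hence $F(Y^0)\le4\gamma$. For $\Gamma=1$ and nonuniform weights, $C=3+20dM$, and so $F(Y^0)=O(d)$.

*3) Confinement.* Let $Y$ be an admissible iterate or $Y^\star$. Since $F^\star\ge0$, we have $F(Y)\le\Gamma F(Y^0)\le4\Gamma\gamma$. Thus $\|Y\|_F\le4\Gamma\gamma$ and $0<X_{11}\le\gamma/6$. By (17), $|\chi-1|\le\gamma$, and so $|h-1|\le\varepsilon\gamma$.

The Schur complement of the lower right block of $\hat X$ is positive and equals $\chi-S+O^*(\theta)$. The first row of $\hat Y$ alone gives
$$4\Gamma\gamma\ge f(Y)\ge\frac{M(h+O^*(\theta))^2}{\chi-S+O^*(\theta)}.$$
Hence $Y\in\mathcal R$ and $S\le\chi\le\gamma$.

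Now $C|h-1|\le4\varepsilon\gamma^2=o(1)$ and $\gamma\|\rho\|_1\le\sqrt n\,\varepsilon\gamma^{3/2}=o(1)$. By (18) and (20),
$$F(Y)-F(Y^0)\ge\varphi(y)-\varphi(y^0)+\ell(y)-3.\tag{21}$$
Taking $Y=Y^\star$ gives $F(Y^0)-F^\star\le3$. Then (2) and (21) imply
$$\varphi(y)-\varphi(y^0)+\ell(y)\le3\Gamma=M/8.$$
By (19), $(\chi-1)^2/\chi\le1/8$ and $h^2S/\chi^2\le1/8$. So $2/3\le\chi\le3/2$ and $S\le\chi/5$. In particular,
$$|h-1|\le\varepsilon/2,\qquad S\le3/10,\qquad\ell(y)\le M/8,\qquad\xi:=\frac{h^2}{(\chi-S)^2}\le4.\tag{22}$$

*4) Proof of (i).* For one step, put $\alpha=\max_i\alpha_{k,i}$ and $\kappa_i=\alpha/\alpha_{k,i}\in[1,N]$. The optimality condition for (1) is
$$\kappa_i(Y_i-Y_i^+)=\alpha\big(\nabla_if(Y)+\omega_i\Sigma_i\big),\tag{23}$$
where $\|\Sigma_i\|_2\le1$, and $\Sigma_i=Y_i^+/\|Y_i^+\|_2$ if $Y_i^+\ne0$. For a nonzero row,
$$\big(1+\alpha_{k,i}\omega_i/\|Y_i^+\|_2\big)Z_i^+=Z_i-\alpha_{k,i}\nabla_{Z_i}f.$$
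Thus, whatever the step-size,
$$\|Z_i^+\|_2\le\|Z_i\|_2+\|Y_i^+\|_2\,\|\nabla_{Z_i}f\|_2/\omega_i=\|Z_i\|_2+O^*(\theta).$$
This bound is trivial for a zero row. It follows that $Z^k=O^*(\theta)$ for $k\le N$. Likewise, stationarity gives $\omega_iZ_i^\star/\|Y_i^\star\|_2=-\nabla_{Z_i}f$ on nonzero rows, so $Z^\star=O^*(\theta)$.

If $|y_i^+|>\sqrt\theta$, the first entry of $\Sigma_i$ is $\operatorname{sign}(y_i^+)+O^*(\theta)$, and we take $\sigma_i=\operatorname{sign}(y_i^+)$. Otherwise $y_i^+$ is rounded to zero, and we take that first entry as $\sigma_i$.

Rounding leaves $y^0$ unchanged. By (22), the rounded vectors lie in $\mathcal C$. Along each $v\in\mathcal V$, both $h$ and $\chi$ are constant, so $\langle v,\nabla\varphi\rangle=\xi M\langle v,\nabla S\rangle$. Pairing the first column of (23) with $v$ and using (18) gives (6) for the rounded vectors, with error $O^*(\sqrt\theta)(1+\alpha)\le\varepsilon(1+\alpha)$.

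*5) Proof of (ii) and (iii).* Let $Y$ be $Y^\star$ or an iterate with $k\le N/4$. Form $Y'$ by replacing $y$ with $y-t\,\partial y/\partial\tau_0$ and $Z_t$ with zero, so that $Y'_t=0$. Since $|t|\le M$, the value of $S$ changes by $o(1)$ along the segment from $Y$ to $Y'$. The segment therefore lies in $\mathcal R$, and $\xi$ stays bounded on it. The terms of $F$ change as follows.

- By (18), $f$ changes by $o(1)\|Y_t\|_2$, because $M\,\partial S/\partial\tau_0=O(M^2\varepsilon^2)$.
- The penalty on row $t$ decreases by $\omega_t\|Y_t\|_2$.
- The penalties on rows $p_1$ and $q_1$ increase by at most $|t|/2$ in total.
- The penalties on rows $\bar t$ and $p_0$ increase by at most $(\omega_t-1)t+o(1)|t|$ in total.

To check the last item, recall that $Z=O^*(\theta)$. If $t\ge0$, then $p_0\ge1/2$ on the segment. Its penalty falls by $(1-o(1))t$, while that of $\bar t$ rises by at most $\omega_tt$. If $t<0$, then $\bar t\ge1$ on the segment. Its penalty falls by $(\omega_t-o(1))|t|$, while that of $p_0$ rises by at most $|t|$.

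Since $|t|\le\|Y_t\|_2$ and $\omega_t\ge1$, we conclude that $F(Y')\le F(Y)-\|Y_t\|_2/3$. This proves (ii).

Finally, $(h,t,\bar t)$ equals $(1,1,1)$ at $Y^0$ and $(1,0,2)+o(1)$ at $Y^\star$. By (22) and the bounds on $Z$, all other entries have total norm $o(1)$. Hence $\|Y^0-Y^\star\|_F=\sqrt2+o(1)$ and $\|Y^\star\|_F=\sqrt5+o(1)$, which completes (iii). ∎

### C. Proof of Corollary 1

Take $f=\varphi:=M((\chi-1)^2+S)$, whose minimizer is $y^0$, and omit $Z$. The bound $F\le4\Gamma\gamma$ now gives $(\chi-1)^2+S\le\gamma/6$. This suffices to derive (21) from (20), as in Appendix B. Hence $F(y^0)-F^\star\le3$, and $\varphi+\ell\le M/8$ at the iterates and at the minimizer. These points therefore lie in $\mathcal C$.

The optimality condition for soft-thresholding gives (6) with $\xi=1$ and zero error, so Proposition 1 applies. Step 5 of Appendix B and the proof of Theorem 1 then apply with $Z=0$. ∎

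### D. Proof of Theorem 2

Write $q,r,v$ for the smallest eigenvalues of $Q,R,V$, and let $A_K=A-BK$.

*1) Lower bound on $\mu_a^\star$.* Put $W=\tilde Y-K\tilde X$. Then $A_K\tilde X+\tilde XA_K^T=BW+W^TB^T$, so
$$K\tilde X=-\int_0^\infty K\mathrm e^{A_Kt}(BW+W^TB^T)\,\mathrm e^{A_K^Tt}\,\mathrm dt.$$
We have $v\int_0^\infty\mathrm e^{A_Kt}\mathrm e^{A_K^Tt}\,\mathrm dt\preceq X$ and $q\operatorname{trace}X+r\operatorname{trace}(KXK^T)\le a$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$\|K\tilde X\|_F\le\frac{2\|B\|_2\|W\|_F}v\sqrt{\operatorname{trace}(KXK^T)\operatorname{trace}X}\le\frac{a\|B\|_2}{v\sqrt{qr}}\,\|W\|_F.$$
Since $X\preceq(a/q)I$, expression (3) is at least $2qr\|W\|_F^2/a$. Combining this with $\|\tilde Y\|_F\le\|W\|_F+\|K\tilde X\|_F$ proves (8).

*2) Upper bound on $\mu_a^\star$.* Choose $K_0$ so that $A_{K_0}$ has eigenvalues $0,-1,\dots,1-n$, and let $x$ be a left null vector of $A_{K_0}$. Controllability gives $B^Tx\ne0$, and we normalize $\|B^Tx\|_2=1$. The gain $K(s)=K_0+sB^Txx^T$ moves the zero eigenvalue to $-s$ and fixes the others.

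The determinant of the closed-loop Lyapunov operator has a simple zero at $s=0$, and $x^TX(s)x=x^TVx/(2s)$. The rational function $X(s)$ therefore has a simple pole at zero. The function $Y(s)=K(s)X(s)$ has at most a simple pole there, and it must have one because $X$ is affine in $Y$. Thus $f(Y(s))=O(1/s)$ and $\|Y'(s)\|_F=\Theta(s^{-2})$ as $s\downarrow0$.

For $\tilde Y=Y'(s)$ we have $W=K'X$, and (3) equals $2\operatorname{trace}(RK'XK'^T)=O(1/s)$. After normalizing $\tilde Y$, it is $O(s^3)$. Taking $s$ to be a sufficiently large constant multiple of $1/a$ gives $\mu_a^\star=O(a^{-3})$.

*3) Bounds on $L_a^\star$.* Equation (4) gives $L_a^\star=O(a^3)$. For the converse, let $P$ be the stabilizing Riccati solution and $K_c=R^{-1}B^TP$. For $K=sK_c$ with $s\ge1$,
$$A_K^TP+PA_K=-Q-(2s-1)K_c^TRK_c.$$
So $K$ is stabilizing, and its covariance satisfies
$$\operatorname{trace}\big((Q+(2s-1)K_c^TRK_c)X\big)=\operatorname{trace}(PV).$$
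It follows that $f\le s\operatorname{trace}(PV)$ and that $0<gXg^T=O(1/s)$ for a fixed nonzero row $g$ of $K_c$.

The affine function $Y\mapsto gX(Y)g^T$ is therefore not constant. Fix a unit direction $\tilde Y$ with $g\tilde Xg^T\ne0$, and let $\tilde y$ be its row with the same index as $g$. By the Cauchy–Schwarz inequality, (3) is at least
$$2r\,\frac{\big((\tilde y-sg\tilde X)g^T\big)^2}{gXg^T}=\Omega(s^3).$$
Taking $s=a/\operatorname{trace}(PV)$ gives $L_a^\star=\Omega(a^3)$. ∎
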